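# Asymptotics of On-line Backpropagation with Bounded Noise: Finite versus Infinite Training Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether on-line gradient descent with a fixed learning constant and no weight penalty gives a multilayer network a limiting distribution when the data are bounded. Consider first any smooth network and a finite training set whose gradients at the teacher are in general position. If the learning constant and the label errors are small enough, iterates started near the teacher stay near it for every order of presentation. Under random sampling they have a limiting distribution, which agrees to first order in the noise with that of the linearized recursion. For an infinite training set this can fail however small the noise is. We treat tanh networks with two or more hidden layers and erf networks with one or more, having at least two nodes per hidden layer, and bounded data with a density component near a point with zero input. For every sufficiently small learning constant, no stationary distribution gives positive mass to the networks with nonsingular information matrix. For almost every teacher in such an architecture (assuming some information matrix is nonsingular), the limits of small noise and large training set therefore do not commute.

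## 1 INTRODUCTION

When a network is trained one example at a time with a fixed learning constant, its weights form a Markov chain. Much of the theory of such training describes the limiting distribution of this chain. For an unpenalized sigmoidal network it is not clear that there is one, because a saturated node receives almost no gradient and little pulls it back.

Stochastic approximation (Kuan, Hornik, 1991; Bucklew, Kurtz, Sethares, 1993; Finnoff, 1993) avoids the question by letting the learning constant tend to zero. Mukherjee and Fine (1995, 1996) keep it fixed and analyze a single node with one weight exactly. For a general network they assume an infinite training set and prove that a *linearization* about the teacher has a limiting distribution. They leave open whether the original chain does the same.

Later existence theorems require strong convexity or contractivity (Dieuleveut, Durmus, Bach, 2020; Wang et al., 2026), dissipativity (Yu et al., 2021), or coercivity (Azizian et al., 2024). Unpenalized sigmoidal networks have none of these properties. Other work takes stationarity as a hypothesis (Yaida, 2019). In the opposite direction, prolonged training is observed to disable nodes (Dohare et al., 2024), and frozen or duplicated nodes form invariant sets that can attract the iterates (Chen et al., 2023; Joudaki et al., 2026). These results do not decide whether a well-conditioned teacher is retained.

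We study the original chain with bounded data, so that no effect can be attributed to a large noise value. Under the hypotheses given in Sections 2, 3 and 5, we prove three results.

1. On a finite training set with sufficiently accurate labels, the chain has a limiting distribution near the teacher, and the linearization approximates it (Theorem 1).
2. On an infinite training set, for a class of networks that includes deep tanh networks, every stationary distribution is carried by networks with singular information matrix (Theorem 2).
3. For almost every teacher in the tanh and erf cases, the long-run excess error tends to zero with the noise when the training set is fixed. When the noise is fixed and the training set grows, it stays above a positive constant independent of the noise level (Theorem 3).

The first result rests on a norm that decreases under every example. For the second, we construct a string of about $M$ examples, of probability at least $M^{-CM}$, which saturates a node for at least $\exp(cM^2)$ steps in the tanh and erf cases. The absences outweigh their rarity.

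## 2 THE MODEL AND ITS LINEARIZATION

Let $\eta(w,x)$ be a network with weights $w\in\mathbb R^m$, input $x\in\mathbb R^d$ and scalar output. Gradients are taken in $w$. Presenting the pair $(x,y)$ replaces $w$ by

$$F(w;x,y)=w+s\nabla\eta(w,x),\qquad s=\mu\,[y-\eta(w,x)].\tag{1}$$

The iterates are denoted by $W_n$. With an *infinite* training set, the pairs are i.i.d. with some law $P$. With a *finite* one, they are drawn uniformly, with replacement, from $N$ fixed pairs $(x_i,y_i)$.

Suppose $y_i=\eta(w^0,x_i)+z_i$. Let $g_i$ and $J_i$ be the gradient and Hessian of $\eta(\cdot,x_i)$ at the teacher $w^0$. The linearization of Mukherjee and Fine for $\tilde W=W-w^0$, when example $i$ is drawn, is

$$\tilde W_{n+1}=A_i\tilde W_n+\mu z_ig_i,\qquad A_i=I-\mu(g_ig_i^T-z_iJ_i).\tag{2}$$

Call $w$ *regular* if no nonzero vector is orthogonal to $\nabla\eta(w,x)$ for all $x$, and *singular* otherwise. Thus $w$ is regular when $\det[\nabla\eta(w,\xi_1),\dots,\nabla\eta(w,\xi_m)]\ne0$ for some inputs $\xi_i$.

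For analytic $\eta$ the regular set is open, and if it is nonempty its complement is Lebesgue-null. If in addition $X$ is bounded and has a density, regularity says that the information matrix $\mathbb E[\nabla\eta\nabla\eta^T]$ is positive definite, which is the hypothesis of Mukherjee and Fine. See Fukumizu (1996) and Fefferman (1994) for the regularity and identifiability of generic sigmoidal networks.

Sections 4 and 5 use the following assumptions.

**(A)** The network is fully connected, with biases, a linear output node, and $L\ge1$ hidden layers of widths $k_1,\dots,k_L\ge2$. The node function $\phi$ is odd and real-analytic, $\phi(\infty)=1$, $\phi''$ is bounded, and $0<\phi'(u)\le Ce^{-c|u|^\beta}$. Moreover $\alpha\beta>1$, where $\alpha=2^{L-1}$.

**(B)** The law $P$ has bounded support, and dominates a positive multiple of Lebesgue measure on a neighborhood of some point $(0,y_0)$.

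Assumption (A) holds for tanh when $L\ge2$ and for erf when $L\ge1$. Throughout, $c$ and $C$ denote positive constants that may change from line to line.

## 3 EXISTENCE OF A LIMITING DISTRIBUTION FOR A FINITE TRAINING SET

In this section $\eta$ is any function that is twice continuously differentiable in $w$. We assume that $N\ge m$ and that *every $m$ of the vectors $g_i$ are linearly independent*. Put $e_i=g_i/|g_i|$, and fix $\bar\mu$ and $\tau$ with $\bar\mu\max_i|g_i|^2<\tau<2$. Constants may depend on $\eta$, $w^0$, the inputs, $\bar\mu$ and $\tau$, but not on $\mu\in(0,\bar\mu]$ or the labels.

**Lemma 1** *There is a norm $\mathcal N$ on $\mathbb R^m$ such that, for all $i$, $v$ and $t\in[0,\tau]$,*

$$\mathcal N\big(v-t(e_i\cdot v)e_i\big)\le\mathcal N(v)-t|e_i\cdot v|.\tag{3}$$

*Proof:* Let $T_iv=v-\tau(e_i\cdot v)e_i$, so that $|T_iv|^2=|v|^2-\tau(2-\tau)(e_i\cdot v)^2$. A word in the letters $i$ generates a polygonal path from $v$. We first show that its length is at most $C|v|$. This fact is due to Güntürk and Thao (2019); we include a proof.

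Use induction on the number of distinct letters in the word. The component of $v$ orthogonal to all the corresponding $e_i$ never moves, and we discard it. Cut the word into epochs, each ending as soon as it contains all these letters. An epoch starting from $v$, complete or not, has length at most $C|v|$, by the induction hypothesis applied to all its steps but the last.

Suppose a complete epoch leads from $v$ to $v'$, and put $\delta^2=|v|^2-|v'|^2$. Whenever a letter $i$ is applied in this epoch, the current point is within $C\delta$ of $e_i^\perp$. Let $V$ be the intersection of the hyperplanes used so far in the epoch. Old letters do not increase the distance to $V$. When a new letter $i$ occurs, the distance to $V\cap e_i^\perp$ is at most a constant times the sum of the distances to $V$ and to $e_i^\perp$. Hence $|v'|\le C\delta$, so $|v'|\le q|v|$ for a constant $q<1$. The lengths of the epochs therefore sum geometrically.

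Define $\mathcal N(v)$ as the supremum of the lengths over all words. It is a finite supremum of seminorms, and it is a norm because the $e_i$ span $\mathbb R^m$. Prefixing the letter $i$ to a word gives (3) for $t=\tau$. Convexity gives it for smaller $t$. ∎

For linear networks, boundedness under arbitrary orders goes back to results such as that of Meshulam (1996). In the nonlinear case (3) cannot be used directly, since near $e_i^\perp$ the true step may point the wrong way. We repair this by straightening the surfaces on which the examples are fitted.

**Lemma 2** *There are $\rho_0,\sigma_0>0$ such that, if $\max_i|z_i|\le\sigma\le\sigma_0$ and $|W_0-w^0|\le\rho_0$, then for every order of presentation and every $n$,*

$$|W_n-w^0|\le C\max(\sigma,|W_0-w^0|).$$

*Proof:* Take $\epsilon$ small and $\rho>0$ with $\sigma/\epsilon\le\rho\le\epsilon$. Write $w=w^0+\rho v$ and

$$r_i(v)=[\eta(w,x_i)-y_i]/\rho=g_i\cdot v+f_i(v).$$

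Then $f_i$ is $O(\epsilon)$ in $C^1$ on any fixed bounded set, and (1) becomes $v\mapsto v+h$ with $h=-\mu r_i\nabla r_i$.

For a point $v_a$ of the shell $\mathcal A=\{1\le\mathcal N\le3\}$, let $S_a=\{i:g_i\cdot v_a=0\}$. By hypothesis the $g_i$ with $i\in S_a$ are independent. Choose vectors $g_i^a$, $i\in S_a$, dual to them. On a bounded neighborhood of $v_a$, the numbers $|g_i\cdot v|$ with $i\notin S_a$ are bounded below. Cover $\mathcal A$ by finitely many such neighborhoods, let $c_0$ be a common lower bound, and take a subordinate smooth partition of unity $\chi_a$ on $\mathcal A$. Put

$$\Theta(v)=v+\sum_a\chi_a(v)\sum_{i\in S_a}f_i(v)\,g_i^a.$$

Then $\Theta-\mathrm{id}$ is $O(\epsilon)$ in $C^1(\mathbb R^m)$.

Let $v\in\mathcal A$. If $|g_i\cdot v|<c_0$, then $i\in S_a$ whenever $\chi_a(v)\neq0$, and so $g_i\cdot\Theta(v)=r_i(v)$ exactly. If $|g_i\cdot v|\ge c_0$, these two quantities have ratio $1+O(\epsilon)$. In both cases

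$$\Theta(v+h)=\Theta(v)-t\,(e_i\cdot\Theta(v))\,e_i+O(\epsilon|h|),$$

where $t=\mu|g_i|^2(1+O(\epsilon))\in[0,\tau]$ and $t|e_i\cdot\Theta(v)|=(1+O(\epsilon))|h|$. By (3), $\mathcal N(\Theta(v+h))\le\mathcal N(\Theta(v))$ when $\epsilon$ is small.

If instead $\mathcal N(v)<1$, then (3) gives $\mathcal N(\Theta(v+h))\le1+O(\epsilon)$.

The set $\{\mathcal N\circ\Theta\le2\}$ lies between $\{\mathcal N\le1\}$ and $\{\mathcal N\le3\}$, and we have shown that every example maps it into itself. Now fix $\epsilon$ and take $\rho=\max(\sigma/\epsilon,\mathcal N(W_0-w^0))$. The case $\rho=0$ is trivial. ∎

Once the iterates are confined, the linear theory can be transferred to them.

**Theorem 1** *Let $\eta$ be twice continuously differentiable in $w$, let $N\ge m$, and let every $m$ of the $g_i$ be linearly independent. Fix $\bar\mu<2/\max_i|g_i|^2$. There are $\rho_0,\sigma_0,C>0$ such that the following hold whenever $0<\mu\le\bar\mu$ and $\max_i|z_i|\le\sigma\le\sigma_0$.*

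1. *From every $W_0$ with $|W_0-w^0|\le\rho_0$, the iterates $W_n$ converge in distribution to the same law $\pi$, which is supported within $C\sigma$ of $w^0$.*
2. *The recursion (2) has a limiting distribution. After translation by $w^0$, it is within $C\sigma^2$ of $\pi$ in the quadratic Wasserstein distance.*

*Proof:* Since the $g_i$ span $\mathbb R^m$ and $\bar\mu|g_i|^2<2$,

$$\Big(\frac1N\sum_i|(I-\mu g_ig_i^T)v|^2\Big)^{1/2}\le(1-2c\mu)|v|.$$

On the ball to which Lemma 2 confines the iterates, the Jacobian of $F(\cdot;x_i,y_i)$ differs from $I-\mu g_ig_i^T$ by $O(\mu(\rho_0+\sigma_0))$. So does $A_i$. After decreasing $\rho_0$ and $\sigma_0$, both recursions contract root-mean-square distances by the factor $1-c\mu$ when driven by common examples.

The closure of the set of points reachable from $w^0$ is compact and invariant, and lies within $C\sigma$ of $w^0$. The contraction principle in the Wasserstein metric gives a stationary law $\pi$ on it. Coupling gives convergence from the other starting points. The same principle applies to (2) on $\mathbb R^m$.

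Finally, within $C\sigma$ of $w^0$, one step of (1) differs from one step of (2) by $O(\mu\sigma^2)$. Start both recursions at the teacher and drive them by common examples. Their root-mean-square distance satisfies $d_{n+1}\le(1-c\mu)d_n+C\mu\sigma^2$, so $d_n\le C\sigma^2$. ∎

## 4 LOSS OF THE REGULAR NETWORKS FOR AN INFINITE TRAINING SET

We now assume (A), (B) and $0<\mu\le1/(k_L+1)$. Constants may depend on $\mu$, $P$, the architecture, and the compact set $K$ appearing below.

Write $w=(a,a_0,\theta)$ for the output weights, the output bias and the remaining weights. Let $R$ be a bound on $|X|$. Shifting the labels and $a_0$ by $y_0$, we may take $y_0=0$.

Choose $\varsigma>0$ so that the domination in (B) holds on a neighborhood of $\{|x|\le\varsigma,\ |y|\le4\varsigma\}$, and call the pairs in this set *admissible*. For small $\delta$, an example falls within $\delta$ of a given admissible pair with probability at least $c\delta^{d+1}$. We also use that, for $Q\ge2$, $|w|\le Q$ and bounded $x$, the function $\eta$ and its derivatives up to order two are bounded by $Q^C$.

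Say that $w$ is *frozen at depth* $\Lambda$ if some first-layer node, with input weights $v$ and bias $b$, has $|b|-R|v|>\Lambda$.

**Lemma 3** *For every sequence of examples in the support of $P$, we have $|W_n|\le(2+|W_0|+n)^C$. Given $C_0$, there is $c>0$ such that for large $\Lambda$ the following holds. If $W_0$ is frozen at depth $\Lambda$ and $|W_0|\le\Lambda^{C_0}$, then $W_n$ is frozen at depth $\Lambda/2$ for all $n\le\exp(c\Lambda^\beta)$.*

*Proof:* Let $\bar a=(a,a_0)$, and let $\bar h$ be the output of the last hidden layer with a 1 appended. One step gives

$$\bar a\mapsto(I-\mu\bar h\bar h^T)\bar a+\mu y\bar h,\qquad\mu|\bar h|^2\le1.\tag{4}$$

Hence $|\bar a|$ grows at most linearly. The increment of any other layer is bounded by a polynomial in the weights of the layers above it, and descending induction gives the first claim. While the node remains frozen at depth $\Lambda/2$, its weights change by at most $(\Lambda+n)^C\exp(-c'\Lambda^\beta)$ at step $n$. Summing gives the second claim. ∎

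It remains to show that deep freezing is not too unlikely. The first step is a qualitative statement about which networks can be reached.

A nonzero vector $\nu$ is a *normal* to a closed set $\mathcal C$ at $w\in\mathcal C$ if, for some $t>0$, the open ball with center $w+t\nu$ and radius $t|\nu|$ misses $\mathcal C$. We use two standard facts.

- If $\mathcal C$ meets a connected open set and has no normals there, then it contains that set. (Otherwise project an exterior point lying near a boundary point onto $\mathcal C$.)
- The local flow of a locally Lipschitz vector field preserves $\mathcal C$ in both time directions if and only if the field is orthogonal to every normal (Bony, 1969).

For the induction in the next lemma we allow several linear outputs $\eta_j$ and any $L\ge0$, and define regularity using the gradients of all the outputs. Say that $\mathcal C$ has *property* (N) if $\nu\cdot\nabla\eta_j(w,x)=0$ for all $j$ and $x$ whenever $\nu$ is a normal at $w$.

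**Lemma 4** *If regular weights exist, then a closed set with nonempty interior and property* (N) *is the whole weight space.*

*Proof:* There are no normals at regular points. For $L=0$ every point is regular, and the claim follows.

Let $L\ge1$. Local flows preserve interiors, so by Bony's theorem we may replace $\mathcal C$ by the closure of its interior. Then $\mathcal C$ is the closure of a union of components of the regular set. Regularity is unchanged by translations of $a_0$ and by the scalings $a\mapsto\lambda a$, $\lambda>0$. These groups are connected, so they preserve each component, and hence $\mathcal C$.

A normal at $(a,a_0,\theta)$ therefore has the form $(\nu_a,0,\nu_\theta)$, and $(\nu_a/\lambda,0,\nu_\theta)$ is a normal at $(\lambda a,a_0,\theta)$. Let $h(\theta,x)$ be the output of the last hidden layer. Property (N) gives, for the rows belonging to output $j$,

$$\lambda^{-1}\nu_{a,j}\cdot h+\lambda\,a_j\cdot(\partial_\theta h\,\nu_\theta)=0\quad\text{for all }\lambda>0.\tag{5}$$

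So $\nu_{a,j}\cdot h=0$. By Bony's theorem, $\mathcal C$ is invariant under adding any multiple of $h(\theta,x)$ to the row $a_j$. At a regular point these vectors span $\mathbb R^{k_L}$, and regular points are dense in $\mathcal C$. Hence $\mathcal C=\{w:\theta\in\mathcal C'\}$ for a closed set $\mathcal C'$ with nonempty interior.

For a normal $\nu_\theta$ to $\mathcal C'$, equation (5) now holds for every $a$, so $\partial_\theta h\,\nu_\theta=0$. Since $\phi'>0$, the set $\mathcal C'$ has property (N) for the network whose outputs are the net inputs of layer $L$. That network has $L-1$ hidden layers, and it is regular at the $\theta$-part of any regular $w$. Induction completes the proof. ∎

Let $\mathcal S=\{w:|\eta(w,0)|<\varsigma\}$.

**Lemma 5** *From any regular weight vector, the chain visits every nonempty open subset of $\mathcal S$ with positive probability.*

*Proof:* Let $\mathcal C$ be the closure of the set reached from the starting point $w$ by finite words of admissible pairs. It suffices to prove that $\mathcal C\supset\mathcal S$.

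First, $\mathcal C$ contains a regular point of $\mathcal S$. Present $(0,0)$ repeatedly. By (4), each step lowers $|\bar a|^2$ by at least $\mu\eta(W_n,0)^2$. So some word leads into $\mathcal S$, as do all nearby words. Take a determinant $\det[\nabla\eta(\cdot,\xi_i)]$ that is nonzero at $w$. Its value at the end of a word is an analytic function of the pairs in the word. This function is not identically zero, since the labels $y_j=\eta(w,x_j)$ leave $w$ fixed. Hence some nearby word ends at a regular point.

Next, if $w'\in\mathcal C\cap\mathcal S$, then $w'+s\nabla\eta(w',x)\in\mathcal C$ for all small $x$ and all small $s$ of either sign. A normal at $w'$ is therefore orthogonal to $\nabla\eta(w',x)$ for small $x$, and for all $x$ by analyticity. Thus $\mathcal C$ has property (N) within $\mathcal S$.

If $\Omega$ is a component of the regular set, then $\Omega\cap\mathcal S$ is connected, because $\mathcal S$ only restricts $a_0$ to an interval depending continuously on the other weights. So $\mathcal C$ contains $\Omega\cap\mathcal S$ as soon as it meets it. Let $\mathcal C_1$ be the closure of the union of all the $\Omega$ for which this happens. Within $\mathcal S$ it coincides with the closure of the interior of $\mathcal C$, so it has property (N) there. It is invariant under translations of $a_0$, so it has property (N) everywhere. By Lemma 4, $\mathcal C_1=\mathbb R^m$, and therefore $\mathcal C\supset\mathcal S$. ∎

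We now choose a network to aim for. Call the first node of each hidden layer a *path node* and the others *side nodes*. Given constants $\bar\omega_1,\dots,\bar\omega_L>0$, define $\theta^*$ as follows:

- the path node of layer $\ell$ has weight $\bar\omega_\ell$ from the preceding path node, or from the first input coordinate if $\ell=1$;
- side nodes in adjacent hidden layers are joined with weight 1;
- all other weights and all biases are 0.

Let $a^*=(0,1,\dots,1)$ and $w_D=(Da^*,0,\theta^*)$. This point is singular, so the cost of approaching it has to be estimated.

**Lemma 6** *Let $K$ be a compact set of regular weight vectors. For large $D$ put $\varepsilon=\exp(-\log^3D)$. From any point of $K$, the chain comes within $CD\varepsilon$ of $w_D$ in at most $\varepsilon^{-C}$ steps, with probability at least $\exp(-\varepsilon^{-C})$.*

*Proof:* Choose $(a',\theta')$ so that $(a^*+a',0,\theta^*+\theta')$ is regular. Then choose $\xi_1,\dots,\xi_m$ so that

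$$\Delta(t,r)=\det\big[\nabla\eta\big((a^*+ta',0,\theta^*+t\theta'),\,r^2\xi_i\big)\big]_{i\le m}$$

is nonzero at $(1,1)$. Being analytic, $\Delta$ has the form $t^p(g(r)+O(t))$ near the origin, where $g$ vanishes to some finite order $q\ge0$. So there is a small $r_0$ such that

$$|\Delta(t,r)|\ge c\,t^pr^q\qquad\text{for }0<r\le r_0,\ 0<t\le r^{q+1}.\tag{6}$$

Let $w(t,r)$ have output weights $(a^*+ta')/r$ and hidden weights $\theta^*+t\theta'$, with $a_0$ chosen to make $\eta(w(t,r),0)=0$. Then $|\eta(w(t,r),r^2\xi_i)|\le Cr\le\varsigma$ if $r_0$ is small. Starting from the fixed point $\gamma_0=w(r_0^{q+1},r_0)$, first decrease $t$ to $\varepsilon$ and then decrease $r$ to $1/D$. This traces a curve of length $O(D)$ that ends within $CD\varepsilon$ of $w_D$.

Along the curve, the matrix $H$ with columns $\nabla\eta(w(t,r),r^2\xi_i)$ has entries $O(D)$. It is obtained from the matrix defining $\Delta$ by multiplying some rows by $1/r$. By (6), $\|H^{-1}\|\le\varepsilon^{-C}$.

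Put $\delta=\varepsilon^{C_1}$ with $C_1$ large, and mark points $\gamma_j$ along the curve at spacing at most $\delta$. Suppose the current weight vector $W$ is within $\delta$ of $\gamma_j$. With $H$ and $r$ taken at $\gamma_j$, put

$$(s_1,\dots,s_m)^T=H^{-1}(\gamma_{j+1}-W).$$

Present the inputs $r^2\xi_1,\dots,r^2\xi_m$ in turn, with the labels that produce the multipliers $s_1,\dots,s_m$ in (1). These pairs are admissible, since $|s_i|\le\varepsilon^{-C}\delta$. By Taylor's theorem the result is within $\varepsilon^{-C}\delta^2$ of $\gamma_{j+1}$. The same bound holds if the pairs are perturbed by $\delta^2$. Here $C$ does not depend on $C_1$, so the error is at most $\delta$ for large $C_1$. Each of the $O(D/\delta)$ moves succeeds with probability at least $\delta^C$.

It remains to get within $\delta$ of $\gamma_0$. On a small fixed neighborhood $U\subset\mathcal S$ of $\gamma_0$, the same move aimed at $\gamma_0$ has constants independent of $D$. It reduces a distance bound $\delta'$ to $\delta'/2$ with probability at least $c\,\delta'^{\,C}$, so $O(\log(1/\delta))$ such moves suffice. Finally, the probability of hitting an open set within a given time is lower semicontinuous in the starting point. By Lemma 5 and compactness, $U$ is hit from $K$ in a bounded number of steps with probability bounded below. ∎

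The next lemma is the main step. Small errors of alternating sign make the weights along the path grow, and each layer multiplies the steps taken by the layer below it. That cancelling errors leave a systematic second-order effect is familiar from work on label noise (Blanc et al., 2020).

**Lemma 7** *Let $K$ be a compact set of regular weight vectors, and let $M$ be large. From any point of $K$, with probability at least $M^{-CM}$, the chain reaches within $2M$ steps a weight vector of norm less than $M^C$ that is frozen at depth $cM^\alpha$.*

*Proof:* Define $D$ by $M=\exp(\log^4D)$. The constants $\bar\omega_\ell$ will be chosen below, independently of $M$. Lemma 6 brings the chain near $w_D$ in $o(M)$ steps, with probability at least $e^{-M}$. From there we proceed in three stages.

*Saturating the side nodes.* We first describe a word applied exactly at $w_D$.

Present $(0,\varsigma)$. All hidden outputs are zero, so only biases change. The derivative of $\eta$ with respect to the bias of a hidden node is a positive multiple of $D$ for side nodes and zero for path nodes. Thus every side node acquires a bias of at least $cD$, while its incoming weights remain bounded. Its output is then $1-O(e^{-cD^\beta})$ for every input in the support, and its slope is $O(e^{-cD^\beta})$.

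Next present $(0,0)$ repeatedly. The path nodes have zero output and zero backpropagated error, so no weight entering or leaving them changes. Each step multiplies $\eta(\cdot,0)$ by $1-\mu k_L$, up to an error $D^Ce^{-cD^\beta}$. After $O(\log D)$ steps the network output is $o(1)$.

Now present the label $\varsigma$ with an input on the first coordinate axis for which the last path node has net input 1. This pair is admissible if the $\bar\omega_\ell$ are large. The weights entering the path nodes are again unchanged. The output weight of the last path node becomes $\bar\omega_{L+1}+o(1)$, and the output bias plus the output weights of the side nodes becomes $\bar y+o(1)$, where

$$\bar\omega_{L+1}=\mu\varsigma\phi(1),\qquad\bar y=\mu k_L\varsigma<\varsigma.$$

This word has length $O(\log D)$, and $F$ is $D^C$-Lipschitz along it. The initial error $CD\varepsilon$, together with errors $\varepsilon$ in the examples, therefore changes the result by at most $D^{C\log D}\varepsilon=o(1)$. The chain follows the word to this accuracy with probability at least $\varepsilon^{C\log D}\ge e^{-M}$.

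By Lemma 3, all weights are at most $M^C$ during the next $M$ steps. As $M^Ce^{-cD^\beta}$ is smaller than every power of $1/M$, the side nodes stay saturated throughout.

*Growing the path.* Regard the output node as the path node of layer $L+1$, and put $k_0=1$. For $1\le\ell\le L+1$, let $\omega_\ell$ be the weight along the path into layer $\ell$. Let $B_\ell$ be the bias of that path node plus the sum of its weights from side nodes, with $\bar y$ subtracted when $\ell=L+1$. Initially $\omega_\ell=\bar\omega_\ell+o(1)$ and $B_\ell=o(1)$.

Put $\delta=\min(\frac12,\varsigma)$ and $\rho=\min(\varsigma,\delta\bar\omega_{L+1}/4)$. Choose $s_0>0$ with

$$s_0\le\min(\mu\varsigma,\rho/k_L),\qquad\mu\,\frac{\phi(1)\phi'(1)}{\phi'(0)}\sqrt{\frac{2\rho}{s_0}}\ge8(R+1).\tag{7}$$

At step $n=1,\dots,M-1$, set $u_{L+1}=(-1)^n\rho$ and $t_{L+1}=(-1)^ns_0$. From the current weights, compute downwards

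$$h_{\ell-1}=\frac{u_\ell-B_\ell}{\omega_\ell},\qquad u_{\ell-1}=\phi^{-1}(h_{\ell-1}),\qquad t_{\ell-1}=t_\ell\,\omega_\ell\,\phi'(u_{\ell-1}),\tag{8}$$

stopping at $h_0$. Prescribe the pair

$$x=(h_0,0,\dots,0),\qquad y=\bar y+u_{L+1}+t_{L+1}/\mu.$$

This is well defined and admissible as long as all $\omega_\ell>0$ and all $|h_\ell|\le\delta$.

We require the actual example to lie within $M^{-Q}$ of the prescribed one, where $Q$ is a large constant. Then, up to errors $M^{C-Q}$, the $u_\ell$ are the net inputs of the hidden path nodes, the multiplier in (1) is $t_{L+1}$, and the update is

$$\omega_\ell\mapsto\omega_\ell+t_\ell h_{\ell-1},\qquad B_\ell\mapsto B_\ell+k_{\ell-1}t_\ell.\tag{9}$$

The other input weights of the first path node stay bounded. Sum (9), using $u_\ell=\omega_\ell h_{\ell-1}+B_\ell$. For large $Q$ we obtain

$$B_\ell(n)=k_{\ell-1}\sum_{j<n}t_\ell(j)+o(1),\tag{10}$$

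$$\omega_\ell(n)^2+\frac{B_\ell(n)^2}{k_{\ell-1}}=\bar\omega_\ell^2+\sum_{j<n}\big[2t_\ell u_\ell+t_\ell^2(k_{\ell-1}+h_{\ell-1}^2)\big](j)+o(1),\tag{11}$$

where $o(1)\to0$ as $M\to\infty$, uniformly in $n\le M$.

Put $\alpha_\ell=2^{L-\ell}$. We claim that the $\bar\omega_\ell$ can be chosen so that $\omega_\ell>0$, $|h_{\ell-1}|\le\delta$, and

$$\omega_\ell\sim c_\ell n^{\alpha_\ell},\qquad|t_\ell|\sim c_\ell'n^{\alpha_\ell-1/2},\qquad B_\ell=O(n^{\alpha_\ell-1/2}),\qquad h_{\ell-1}=O(n^{-1/2}),\tag{12}$$

with $c_\ell,c'_\ell>0$. The asymptotics are as $n\to\infty$, uniformly in large $M\ge n$ and in the permitted examples. We derive these bounds for as long as the construction is defined; they then show that it is defined at the next step.

For $\ell=L+1$, equation (10) gives $|B_{L+1}|\le k_Ls_0+o(1)$. Since $t_{L+1}u_{L+1}=s_0\rho$, equation (11) gives

$$\omega_{L+1}^2\ge\bar\omega_{L+1}^2+2s_0\rho(n-1)-o(1).\tag{13}$$

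Hence $|h_L|\le\delta$ and $h_L=O(n^{-1/2})$, and then $\omega_{L+1}^2\sim(2s_0\rho+k_Ls_0^2)n$. The increments in (9) are too small to change the sign of $\omega_{L+1}$.

Suppose the claim holds above level $\ell\le L$. For $\ell\le j\le L$ we have $u_j=O(n^{-1/2})$. Since $\phi'$ is even, $\phi'(u_j)=\phi'(0)(1+O(1/n))$. Thus

$$t_\ell(n)=(-1)^ns_0\,\phi'(0)^{L+1-\ell}\prod_{j>\ell}\omega_j(n)\cdot(1+O(1/n)).\tag{14}$$

As $\sum_{j>\ell}\alpha_j=\alpha_\ell-\frac12$, this gives the estimate of $|t_\ell|$ in (12). By (9) and (12), $\omega_j(n+1)/\omega_j(n)=1+O(1/n)$ for $j>\ell$. Consequently

$$t_\ell(n)+t_\ell(n+1)=O(n^{\alpha_\ell-3/2}).$$

Pairing consecutive terms in (10), and using $\alpha_\ell\ge1$, gives $B_\ell=O(n^{\alpha_\ell-1/2})$.

None of the constants so far depends on $\bar\omega_\ell$. In (11), the terms $2t_\ell u_\ell$ sum to $O(n^{\alpha_\ell+1/2})$, which is of lower order than $\sum t_\ell^2\asymp n^{2\alpha_\ell}$. Therefore

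$$\omega_\ell(n)^2\ge\bar\omega_\ell^2-C+cn^{2\alpha_\ell}.$$

It follows that $h_{\ell-1}=O(n^{-1/2})$. If $\bar\omega_\ell$ is chosen large, then also $|h_{\ell-1}|\le\delta$ and $|t_\ell|\le|\omega_\ell|$ for all $n$, so that $\omega_\ell$ stays positive. Returning to (11), we find

$$\omega_\ell^2\sim\frac{k_{\ell-1}}{2\alpha_\ell}\,n\,t_\ell^2.\tag{15}$$

This proves (12).

*Freezing the first path node.* At step $M$, use (8) with $u_L=1$ to determine the input, and prescribe the label 0, again with tolerance $M^{-Q}$. The quantities $h_{L-1},\dots,h_0$ are still $O(M^{-1/2})$. The network output is now $\phi(1)\omega_{L+1}+O(1)$, so the multiplier in (1) is asymptotic to $-\mu\phi(1)\omega_{L+1}$.

Let $t$ be the resulting change in the bias of the first path node. Comparison with (14) gives

$$|t|\sim\mu\,\frac{\phi(1)\phi'(1)}{\phi'(0)}\,\frac{\omega_{L+1}}{s_0}\,|t_1(M)|.$$

By (15), $\omega_1\le\sqrt M\,|t_1(M)|$ for large $M$. Together with (13) and (7), this yields $|t|\ge4(R+1)\omega_1$.

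After the step, the bias of the node has modulus $(1-o(1))|t|$, and its input weights have norm at most $\omega_1+o(|t|)$. The network is frozen at depth $|t|/2\ge cM^\alpha$. Each of the $M$ steps had conditional probability at least $cM^{-Q(d+1)}$, and the bound on the norm follows from Lemma 3. ∎

Lemmas 3 and 7 together give the second main result.

**Theorem 2** *Assume* (A), (B) *and $0<\mu\le1/(k_L+1)$. Let $K$ be a compact set of regular weight vectors.*

1. *For an infinite training set, every $W_0$ and every $\gamma>1/(\alpha\beta)$, almost surely*
$$\#\{n\le T:W_n\in K\}\le\exp\big((\log T)^\gamma\big)\quad\text{for all large }T.$$
2. *Every stationary distribution of that chain is carried by the singular weight vectors.*
3. *Consider finite training sets in the support of $P$ whose empirical laws converge weakly to $P$ as $N\to\infty$. For every $\epsilon>0$, all large $N$ and every $W_0$, almost surely*
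$$\limsup_{T\to\infty}\frac1T\#\{n\le T:W_n\in K\}\le\epsilon.$$

*Proof:* Whenever the chain is in $K$ and no attempt is in progress, start an *attempt* lasting $2M$ steps. Call it a success if the event of Lemma 7 occurs. The conditional probability of success is at least $p=M^{-CM}$. By Lemma 3, for large $M$ a success keeps the chain out of $K$ for $\exp(cM^{\alpha\beta})$ steps.

Given $T$, take $M=\lceil C'(\log T)^{1/(\alpha\beta)}\rceil$, with $C'$ so large that this absence exceeds $T$. Each attempt contains at most $2M+1$ visits to $K$. With probability at least $1-1/T$, a success occurs among the first $\lceil p^{-1}\log T\rceil$ attempts, if that many are made. Applying the Borel–Cantelli lemma along $T=2^j$ proves part 1.

Since $\alpha\beta>1$, we can take $\gamma<1$. If $W_0$ has a stationary law $\pi$, then $\pi(K)$ is the expected fraction of time spent in $K$, which tends to zero. The regular set is a countable union of compact sets, so part 2 follows.

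For part 3, fix $M$. Success is an open condition on the first $2M$ iterates, which depend continuously on the starting point and the examples. By weak convergence and compactness of $K$, the success probability is at least $p/2$, uniformly on $K$, for all large $N$. Lemma 3 still applies, so there are at most $1+T\exp(-cM^{\alpha\beta})$ successes up to time $T$. By the strong law for bounded martingale differences, the number of attempts is at most $2/p$ times this, plus $o(T)$. The upper limit in part 3 is thus at most

$$(4M+2)\,M^{CM}\exp(-cM^{\alpha\beta}),$$

which tends to zero as $M\to\infty$. ∎

The exception in part 2 is necessary. If all weights except $a_0$ vanish, they remain zero, and $a_0$ is a stable autoregression with a stationary law.

## 5 RECONCILING FINITE AND INFINITE TRAINING SETS

We now compare the two theorems on the same data. Let $X$ be bounded, with a density that is bounded below near 0. Let $\zeta$ be independent of $X$, with $|\zeta|\le1$ and a density that is bounded below near 0. Put

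$$Y=\eta(w^0,X)+\sigma\zeta,\qquad\mathcal E(w)=\mathbb E[\eta(w,X)-\eta(w^0,X)]^2.\tag{16}$$

Then (B) holds for every $\sigma>0$. The next lemma shows that, for a typical teacher, the excess error $\mathcal E$ cannot be small at very large or singular weights.

**Lemma 8** *Let $\phi$ be tanh or erf, and suppose regular weights exist. For Lebesgue-almost every $w^0$ there is $\mathcal E_0>0$ such that $\{\mathcal E\le\mathcal E_0\}$ is a compact set of regular weight vectors.*

*Proof:* For $\mathbf x=(x_1,\dots,x_m)$ let $\Psi_{\mathbf x}(w)=(\eta(w,x_i))_{i\le m}$. Let $E_{\mathbf x}$ consist of the critical values of $\Psi_{\mathbf x}$ and the limits of its values along sequences $|w_n|\to\infty$.

The critical values form a null set by Sard's theorem. Both node functions are Pfaffian, so $\Psi_{\mathbf x}$ is definable in an o-minimal structure (Wilkie, 1999). In such a structure the frontier of a nonempty definable set has smaller dimension than the set, and projections do not raise dimension (van den Dries, 1998, Ch. 4). The limits at infinity lie in a projection of the frontier of the $m$-dimensional set $\{(w/(1+|w|),\Psi_{\mathbf x}(w))\}$. So $E_{\mathbf x}$ is null.

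For almost every $\mathbf x$, the map $\Psi_{\mathbf x}$ is a local diffeomorphism outside a null set, and hence $\Psi_{\mathbf x}^{-1}(E_{\mathbf x})$ is null. By Fubini's theorem, almost every $w^0$ satisfies $\Psi_{\mathbf x}(w^0)\notin E_{\mathbf x}$ for almost every $\mathbf x$.

Suppose the conclusion fails for such a $w^0$. Then there are $w_n$ with $\mathcal E(w_n)\to0$ that tend either to infinity or to a singular point. Along a subsequence, $\eta(w_n,X)\to\eta(w^0,X)$ almost surely. For $m$ independent copies $\mathbf X$ of $X$, this gives $\Psi_{\mathbf X}(w^0)\in E_{\mathbf X}$ almost surely. That is impossible, because $\mathbf X$ has a density. ∎

**Theorem 3** *Let $\eta$ satisfy* (A) *with $\phi$ equal to tanh or erf, and suppose regular weights exist. Train on the first $N$ pairs of an i.i.d. sample from (16), starting at $W_0=w^0$. For Lebesgue-almost every $w^0$ there are $\mu_0,\mathcal E_0>0$, independent of $\sigma$, such that the following hold almost surely for each $\mu\in(0,\mu_0]$.*

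1. *For every fixed $N\ge m$, the chain has a limiting distribution when $\sigma$ is small enough, and $\sup_n\mathcal E(W_n)=O(\sigma^2)$ as $\sigma\to0$.*
2. *For every fixed $\sigma>0$,*
$$\liminf_{N\to\infty}\ \liminf_{T\to\infty}\ \frac1T\sum_{n\le T}\mathcal E(W_n)\ge\mathcal E_0.$$
*For the infinite training set, the inner lower limit is also at least $\mathcal E_0$.*

*Proof:* Take $w^0$ and $\mathcal E_0$ as in Lemma 8; in particular $w^0$ is regular. Choose $\mu_0\le1/(k_L+1)$ with $\mu_0|\nabla\eta(w^0,x)|^2\le1$ on the support of $X$.

The determinant of any $m$ of the gradients $g_i$ is a nonzero analytic function of the inputs, so it is almost surely nonzero. Part 1 follows from Lemma 2 and Theorem 1.

The empirical laws converge weakly almost surely. Part 2 follows from Theorem 2 with $K=\{\mathcal E\le\mathcal E_0\}$. ∎

There is no conflict with stochastic approximation, which lets $\mu\to0$ over a bounded interval of rescaled time. The strings of examples in Lemma 7 are extremely rare, and we make no claim that they occur in runs of practical length. They show that the long-run behavior at fixed $\mu$ is not determined near the teacher.

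Some questions remain. The threshold $\sigma_0$ of Theorem 1 depends on the training inputs, and we have not determined how it decreases with $N$. Theorem 2 does not cover a single hidden layer of tanh nodes, for which $\alpha\beta=1$. Nor does it cover logistic nodes, since the construction uses the oddness of $\phi$.

Within these limits, the question left open by Mukherjee and Fine has the following answer:

1. On a finite training set in general position with sufficiently accurate labels, the nonlinear chain has a limiting distribution near the teacher, and the linearization gives it to first order in the noise.
2. On an infinite training set, for networks satisfying (A) and data satisfying (B), no stationary distribution gives mass to the regular networks when $\mu\le1/(k_L+1)$, however small the noise.

## References

Azizian, W., Iutzeler, F., Malick, J., and Mertikopoulos, P. "What Is the Long-Run Distribution of Stochastic Gradient Descent? A Large Deviations Analysis," arXiv:2406.09241, 2024.

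Blanc, G., Gupta, N., Valiant, G., and Valiant, P. "Implicit Regularization for Deep Neural Networks Driven by an Ornstein-Uhlenbeck Like Process," *Conference on Learning Theory*, 2020.

Bony, J.-M. "Principe du maximum, inégalité de Harnack et unicité du problème de Cauchy pour les opérateurs elliptiques dégénérés," *Ann. Inst. Fourier*, vol. 19, pp. 277-304, 1969.

Bucklew, J.A., Kurtz, T.G., and Sethares, W.A. "Weak Convergence and Local Stability Properties of Fixed Step Size Recursive Algorithms," *IEEE Trans. Inform. Theory*, vol. 39, pp. 966-978, 1993.

Chen, F., Kunin, D., Yamamura, A., and Ganguli, S. "Stochastic Collapse: How Gradient Noise Attracts SGD Dynamics Towards Simpler Subnetworks," *Adv. in NeurIPS 36*, 2023.

Dieuleveut, A., Durmus, A., and Bach, F. "Bridging the Gap between Constant Step Size Stochastic Gradient Descent and Markov Chains," *Ann. Statist.*, vol. 48, pp. 1348-1382, 2020.

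Dohare, S., et al. "Loss of Plasticity in Deep Continual Learning," *Nature*, vol. 632, pp. 768-774, 2024.

van den Dries, L. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.

Fefferman, C. "Reconstructing a Neural Net from Its Output," *Rev. Mat. Iberoamericana*, vol. 10, pp. 507-555, 1994.

Finnoff, W. "Diffusion Approximations for the Constant Learning Rate Backpropagation Algorithm and Resistence to Local Minima," *Adv. in NIPS 5*, 1993.

Fukumizu, K. "A Regularity Condition of the Information Matrix of a Multilayer Perceptron Network," *Neural Networks*, vol. 9, pp. 871-879, 1996.

Güntürk, C.S., and Thao, N.T. "Unrestricted Iterations of Relaxed Projections in Hilbert Space: Regularity, Absolute Convergence, and Statistics of Displacements," preprint, 2019.

Joudaki, A., et al. "Barriers for Learning in an Evolving World: Mathematical Understanding of Loss of Plasticity," *ICLR*, 2026.

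Kuan, C-M, and Hornik, K. "Convergence of Learning Algorithms with Constant Learning Rates," *IEEE Trans. Neural Networks*, vol. 2, pp. 484-488, 1991.

Meshulam, R. "On Products of Contractions," *Discrete Math.*, vol. 154, pp. 307-310, 1996.

Mukherjee, S., and Fine, T.L. "Asymptotics of Gradient-based Neural Network Training Algorithms," *Adv. in NIPS 7*, 1995.

Mukherjee, S., and Fine, T.L. "Online Steepest Descent Yields Weights with Nonnormal Limiting Distribution," *Neural Computation*, vol. 8, p. 1075 ff., 1996.

Wang, Z., Wang, Y., Narang, I., Wang, F., Wang, Y., and Maguluri, S.T. "Constant-Stepsize Stochastic Approximation: Finite-Time Convergence, Gaussian Approximation, and Tail Bounds," arXiv:2602.13960, 2026.

Wilkie, A.J. "A Theorem of the Complement and Some New O-minimal Structures," *Selecta Math.*, vol. 5, pp. 397-421, 1999.

Yaida, S. "Fluctuation-Dissipation Relations for Stochastic Gradient Descent," *ICLR*, 2019.

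Yu, L., Balasubramanian, K., Volgushev, S., and Erdogdu, M.A. "An Analysis of Constant Step Size SGD in the Non-convex Regime: Asymptotic Normality and Bias," *Adv. in NeurIPS 34*, 2021.
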